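# Componentwise Samplers for Mixtures of Dependent Tailfree Processes Can Freeze the Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing a tailfree prior over its centering distribution is meant to free the inference from one arbitrary partition. This paper shows that the usual way of fitting the mixture can keep the partition from which it was started. We study the autoregressive dependent tailfree process with log–logistic centering and depth $\log_2 n+O(1)$. Its precision and autocorrelation are fixed or have a compactly supported prior. The data are $n$ uncensored log–times per stratum, without covariates, from Lipschitz densities of compact support. Consider any sequence of posterior–invariant updates that never changes the centering parameter and the tree in the same step, started from a randomly drawn centering parameter with the tree in conditional equilibrium. Whatever the proposals, moving the centering parameter by $\delta$ takes at least $\exp\{\min(n\sqrt\delta,\sqrt n)/\mathrm{polylog}(n)\}$ steps with probability tending to one, for $\mathrm{polylog}(n)/n^{2}\le\delta\le n^{-1/2}$. The exact Gibbs sampler attains this bound up to logarithmic factors in the exponent, whereas an idealized joint update mixes in $O(n^4)$ steps. The same results hold for mixtures of finite Polya trees.

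**Keywords:** Tailfree processes, Polya trees, Metropolis within Gibbs, Mixing time, Random environment

## 1 Introduction

A tailfree prior assigns random conditional probabilities to a tree of intervals, usually cut at the dyadic quantiles of a centering distribution $F_\theta$. Inference under such a prior depends on where the cuts fall (see, e.g., Paddock et al. 2003). The standard remedy is a prior on $\theta$ (Lavine 1992; Hanson and Johnson 2002; Hanson 2006; Jara and Hanson 2011).

Hanson, Jara and Zhao (2012) use this remedy for the baseline distributions of a temporally stratified survival model, which they link through an autoregressive dependent tailfree process (ARDTFP). They suggest a depth that leaves five to ten observations per cell. Because the tree cannot be integrated out in closed form, their sampler updates $\theta$ given the tree and the tree given $\theta$. Their discussion raises the question of more efficient algorithms and points to local and global adaptation of the proposals.

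We determine how much can be gained by changing the proposals in a basic case of their model. At the suggested depth, no choice of proposals gives a polynomial mixing time. In a run of polynomial length $\theta$ moves by at most $n^{-2}$ times a power of $\log n$, so that only a polylogarithmic number of observations ever change cell. Moving the partition by the width of one cell takes at least $\exp\{n^{1/2-o(1)}\}$ steps. These bounds cover exact draws from the full conditionals and periodic retuning, and they are sharp up to logarithmic factors in the exponent.

Strong dependence between a parameter and a latent process is known to slow Gibbs samplers (Roberts and Stramer 2001). The slowdowns quantified by Agapiou et al. (2014) and Johndrow et al. (2019) are polynomial, and regular hierarchical models can have bounded mixing times (Ascolani and Zanella 2024). Qin (2026) gives spectral gap bounds for mixture targets. Exponential lower bounds are known for a Gibbs sampler when the data contain competing motifs (Woodard and Rosenthal 2013), for local samplers in certain nonlinear regression models (Bandeira et al. 2023), and for local moves on regression trees with deep isolated signals (Kim and Ročková 2023). The obstruction found here is created by sampling noise. It occurs for every Lipschitz density of compact support, and the proposals need not be local. We know of no earlier bound on the convergence time of samplers for mixtures of tailfree processes or Polya trees.

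The closest mathematical precedents concern motion in a random potential. Sinai (1982) found displacement of order $(\log T)^2$ in time $T$ on the line, and Durrett (1986) and Tanaka (1993) studied Brownian potentials in higher dimensions. We borrow from this work the idea of finding a barrier by examining many scales. The main tasks here are to show that the log marginal likelihood of $\theta$ behaves locally like such a potential, and that no update with the tree held fixed can jump over its barriers.

Section 2 describes the model and the samplers. Section 3 states the results, and Section 4 applies them. Section 5 discusses their limits. The longer proofs are in the appendices.

## 2 The setting

### 2.1 The stratified model and its prior

Let $y_{ji}$ be the logarithm of the $i$th event time in stratum $j$, for $i=1,\dots,n$ and $j=1,\dots,J$. As in the simulation study of Hanson et al. (2012), there are no covariates or censoring, and the strata share one log–logistic centering distribution. On the log scale it is
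$$F_\theta(y)=h\{(y-\mu)/\sigma\},\qquad \theta=(\mu,\sigma)\in\mathbb R\times(0,\infty),$$
where $h(x)=e^x/(1+e^x)$. Its density is denoted by $f_\theta$.

For a tree of depth $M$, put $K=2^M$ and $z_k=h^{-1}(k/K)$. The *boundaries* $\mu+\sigma z_k$, $0<k<K$, cut the line into $K$ *cells*. A *node* $v$ of level $l\le M$ corresponds to one of the $2^{l-1}$ dyadic quantile intervals $v(\theta)$ of $F_\theta$. It has two end boundaries, possibly infinite, and a middle boundary that splits it into two children. In stratum $j$ the left child receives conditional probability $h(\eta_{vj})$.

Given $\psi=(c,\kappa)$, the vectors $\eta_v\in\mathbb R^J$ are independent, with
$$\eta_v\sim N_J(0,\Sigma_l),\qquad \Sigma_l(j,j')=\frac{2\kappa^{|j-j'|}}{c\,l^2}. \tag{1}$$
Within cells the distributions follow $F_\theta$. This is the partially specified ARDTFP with $\rho(l)=l^2$. All results also hold for the finite Polya tree, where $J=1$, $\psi=c$, and (1) is replaced by $h(\eta_v)\sim\mathrm{Beta}(cl^2,cl^2)$.

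We assume the following throughout.

**(A1)** $J$ is fixed, and $K/n$ is bounded away from zero and infinity.

**(A2)** The parameter $\theta$ has a proper prior with a continuous positive density $\pi$. Independently, $\psi$ has a prior $\Pi$ on a compact rectangle $\Psi\subset(0,\infty)\times(-1,1)$, or on a compact subinterval of $(0,\infty)$ for the Polya tree. Point masses are allowed.

**(A3)** The observations are independent, and those of stratum $j$ have a Lipschitz density $f_j$ on $\mathbb R$ with compact support.

Let $N_{vj}(\theta)$ count the observations of stratum $j$ in $v(\theta)$. Let $D_{vj}(\theta)$ be the count in the left child minus that in the right child. The likelihood is
$$\prod_{j,i}f_\theta(y_{ji})\ \prod_v\exp\ell\{\eta_v;D_v(\theta),N_v(\theta)\},$$
where
$$\ell(x;D,N)=\sum_j\{D_jx_j/2-N_j\log\cosh(x_j/2)\}.$$
Let $g_{l,\psi}(D,N)$ be the logarithm of the prior mean of $\exp\ell(\eta_v;D,N)$ at level $l$, and write $g_v(\theta)$ for its value at the counts of $v(\theta)$. Set
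$$\Gamma_\psi(\theta)=\sum_vg_v(\theta),\qquad G_\psi(\theta)=\sum_{j,i}\log f_\theta(y_{ji})+\Gamma_\psi(\theta),\qquad G(\theta)=\log\int e^{G_\psi(\theta)}\,\Pi(d\psi).$$
The unnormalized posterior measure $W$ then has $\theta$–marginal $\pi(\theta)e^{G(\theta)}d\theta$.

### 2.2 Separated samplers

**Definition 1.** *A Markov kernel on $(\theta,\eta,\psi)$ is **separated** if it preserves the posterior and never changes both $\theta$ and $\eta$ in one transition. A **schedule** is a sequence of separated kernels. A **separated sampler with at most $R$ schedules** selects each kernel using its past and any auxiliary randomness, subject to the selected sequence belonging to a given family of at most $R$ schedules. The kernels and the family may depend on the data in any way.*

Non–adaptive algorithms have $R=1$. Any Metropolis–Hastings, slice or exact update of $\theta$ from its full conditional is separated, as is any posterior–preserving update of $(\eta,\psi)$. This includes the algorithm in Section 3 of Hanson et al. (2012), with its updates of $\psi$ taken under $\Pi$. The definition does not depend on how $\theta$ is parametrized.

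Fix a compact rectangle $\Theta_0\subset\mathbb R\times(0,\infty)$ with nonempty interior. Samplers are started as follows.

**(A4)** The initial value $\theta^{(0)}$ is drawn from a nonrandom law $\nu_n$ on $\Theta_0$ whose density is bounded by a fixed power of $n$. Then $(\eta,\psi)$ is drawn from its conditional posterior given $\theta^{(0)}$.

The second draw is the first step of the *exact Gibbs sampler*, which alternates draws of $(\eta,\psi)$ and $\theta$ from their full conditionals.

## 3 Posterior computation

Write $\Pr$ for the law of the sampler given the data, and put
$$L=\log n,\qquad V(\delta)=\min(n^2\delta,\,n),\qquad \tau(\delta)=\inf\{t:|\theta^{(t)}-\theta^{(0)}|>\delta\}.$$
Up to constants, $V(\delta)$ is the expected number of observations that change cell when $\theta$ moves by $\delta$.

### 3.1 Updating the centering parameters with the tree fixed

The two theorems below are proved in Appendix C.

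**Theorem 1.** *Assume* (A1)–(A4), *and let $a$ be a sufficiently large constant. Let $L^{3a}n^{-2}\le\delta_n\le n^{-1/2}$ and*
$$T_n=\exp\{V(\delta_n)^{1/2}L^{-a}\}.$$
*Then $\Pr\{\tau(\delta_n)\le T_n\}\to0$ in probability, uniformly over all separated samplers with at most $T_n$ schedules.*

**Theorem 2.** *Under the conditions of Theorem 1, the exact Gibbs sampler satisfies*
$$\Pr\big[\tau(\delta_n)\le\exp\{V(\delta_n)^{1/2}L^{a}\}\big]\to1\quad\text{in probability}.$$

The proofs rest on two effects of different sizes. Ignore logarithmic factors, and suppose that a move of $\theta$ sends $V$ observations to new cells. Their contributions to $G$ have random signs, so $G$ changes by about $V^{1/2}$. These fluctuations surround a typical starting point with a ring of low posterior density. The same observations also shift the conditional posterior of the tree at about $V$ nodes, and those shifts do not cancel. The conditional posteriors before and after the move have overlap about $e^{-V}$. Jumping over the ring is therefore harder than passing through it.

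### 3.2 Updating the centering parameters and the tree jointly

The lines $\mu+\sigma z_k=y_{ji}$ divide the parameter space into at most $(JnK)^2$ convex *regions*, on each of which all counts are constant. Consider the independence sampler that picks a region $\mathcal C'$ uniformly and proposes $(\theta,\eta,\psi)$ from the posterior restricted to $\theta\in\mathcal C'$. If $\mathcal C$ is the current region, it accepts with probability $\min\{1,W(\mathcal C')/W(\mathcal C)\}$.

**Proposition 1.** *For every data set and every start in a region, the total variation distance of this sampler from the posterior after $t$ steps is at most $\{1-(JnK)^{-2}\}^t$.*

*Proof.* We use the argument of Mengersen and Tweedie (1996). The ratio $w$ of posterior to proposal is at most the number of regions. Accepted moves from $x$ have density $\min\{1/w(x),1/w(x')\}\ge(JnK)^{-2}$ with respect to the posterior, and this minorization gives the bound. ∎

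Within a region, $\theta$ follows a truncated parametric posterior, and the nodes are independent given $\psi$. The sampler thus involves only nested integrals of dimensions at most $2$ and $J$. It serves as a benchmark, and we make no claim about its practical cost.

## 4 Illustrations

### 4.1 Runs of polynomial length

Take $a>2$ and $\delta_n=L^{3a}n^{-2}$. Then $T_n=\exp(L^{a/2})$ exceeds every power of $n$. The expected number of observations within $O(\delta_n)$ of an initial boundary is $O(L^{3a})$. Hence, with probability tending to one, at most $L^{3a+1}$ of the $Jn$ observations ever change cell during a polynomial run of a non–adaptive separated sampler. The sampler returns essentially the allocation that it was given.

### 4.2 Mixing time

Take $\delta_n=1/n$, and let $\nu_n$ be uniform on $\Theta_0$. By Fubini's theorem, the posterior mass of the disc of radius $1/n$ about $\theta^{(0)}$ has $\nu_n$–mean $O(n^{-2})$. The sampler is still in that disc at every time $t\le\exp(\sqrt n\,L^{-a})$, with probability tending to one. Its law given $\theta^{(0)}$ is therefore at total variation distance $1-o(1)$ from the posterior, on average over $\theta^{(0)}$.

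In particular, with probability tending to one, every non–adaptive separated sampler has worst–case mixing time at least $\exp(\sqrt n\,L^{-a})$. Proposition 1 gives $O(n^4)$ for the joint update.

### 4.3 Adaptive proposals

Suppose that the tuning constants of the proposals are stored to $O(L)$ bits and revised at steps $1,2,4,8,\dots$ by an arbitrary rule. Up to step $\exp(\sqrt n\,L^{-a-2})$, the algorithm can realize only $\exp\{O(\sqrt n\,L^{-a-1})\}$ schedules. Stop the adaptation at that step and apply Theorem 1 with $\delta_n=1/n$. With probability tending to one, $\theta$ stays within $1/n$ of its initial value over that whole period. This holds for random walk and independence proposals alike.

## 5 Concluding remarks

Under (A1)–(A4), polynomial mixing cannot be obtained by improving the proposals in a componentwise sampler. It can be obtained by changing the tree together with $\theta$. Samplers that integrate the tree out, as in Hanson and Johnson (2002), also fall outside Theorem 1.

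The lower bound concerns a special case of the model of Hanson et al. (2012). We have not treated covariates, frailties, censoring, a median constraint or a bounded depth. Assumption (A2) allows their hyperpriors after truncation to any compact rectangle. It excludes an untruncated gamma prior, under which $c$ may grow with $n$. Schemes that retune at every iteration, such as that of Haario et al. (2001), are covered only if they meet the bound on the number of schedules.

The results are asymptotic, and the powers of $\log n$ have not been optimized. They concern the partition and the joint posterior. They do not imply that smooth functionals, such as survival probabilities, are computed inaccurately.

## References

Agapiou, S., Bardsley, J. M., Papaspiliopoulos, O., and Stuart, A. M. (2014). "Analysis of the Gibbs sampler for hierarchical inverse problems." *SIAM/ASA Journal on Uncertainty Quantification*, 2: 511–544.

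Ascolani, F. and Zanella, G. (2024). "Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models." *The Annals of Statistics*, 52: 869–894.

Bandeira, A. S., Maillard, A., Nickl, R., and Wang, S. (2023). "On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions." *Philosophical Transactions of the Royal Society A*, 381: 20220150.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chentsov, N. N. (1957). "Lévy Brownian motion for several parameters and generalized white noise." *Theory of Probability and Its Applications*, 2: 265–266.

Durrett, R. (1986). "Multidimensional random walks in random environments with subclassical limiting behavior." *Communications in Mathematical Physics*, 104: 87–102.

Haario, H., Saksman, E., and Tamminen, J. (2001). "An adaptive Metropolis algorithm." *Bernoulli*, 7: 223–242.

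Hanson, T. (2006). "Inference for mixtures of finite Polya tree models." *Journal of the American Statistical Association*, 101: 1548–1565.

Hanson, T., Jara, A., and Zhao, L. (2012). "A Bayesian semiparametric temporally-stratified proportional hazards model with spatial frailties." *Bayesian Analysis*, 7: 147–188.

Hanson, T. and Johnson, W. O. (2002). "Modeling regression error with a mixture of Polya trees." *Journal of the American Statistical Association*, 97: 1020–1033.

Jara, A. and Hanson, T. (2011). "A class of mixtures of dependent tail-free processes." *Biometrika*, 98: 553–566.

Johndrow, J. E., Smith, A., Pillai, N., and Dunson, D. B. (2019). "MCMC for imbalanced categorical data." *Journal of the American Statistical Association*, 114: 1394–1403.

Kim, J. and Ročková, V. (2023). "On mixing rates for Bayesian CART." arXiv:2306.00126.

Lavine, M. (1992). "Some aspects of Polya tree distributions for statistical modelling." *The Annals of Statistics*, 20: 1222–1235.

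Mengersen, K. L. and Tweedie, R. L. (1996). "Rates of convergence of the Hastings and Metropolis algorithms." *The Annals of Statistics*, 24: 101–121.

Paddock, S. M., Ruggeri, F., Lavine, M., and West, M. (2003). "Randomized Polya tree models for nonparametric Bayesian inference." *Statistica Sinica*, 13: 443–460.

Qin, Q. (2026). "Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness." arXiv:2611.20513.

Roberts, G. O. and Stramer, O. (2001). "On inference for partially observed nonlinear diffusion models using the Metropolis–Hastings algorithm." *Biometrika*, 88: 603–621.

Sinai, Ya. G. (1982). "The limiting behavior of a one-dimensional random walk in a random medium." *Theory of Probability and Its Applications*, 27: 256–268.

Tanaka, H. (1993). "Recurrence of a diffusion process in a multidimensional Brownian environment." *Proceedings of the Japan Academy, Series A*, 69: 377–381.

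van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Woodard, D. B. and Rosenthal, J. S. (2013). "Convergence rate of Markov chain methods for genomic motif discovery." *The Annals of Statistics*, 41: 91–124.

## Appendix A: Marginal likelihood and overlap estimates

Fix a compact rectangle $\Theta_1\subset\mathbb R\times(0,\infty)$ whose interior contains $\Theta_0$. Constants $C$, and those implied by $\lesssim$, depend only on the model, the $f_j$ and $\Theta_1$. Throughout, $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$, uniformly in its parameters. We use the Hoeffding, Bernstein and bounded differences inequalities in their standard forms (Boucheron et al. 2013).

For $\theta\in\Theta_1$, the boundaries in a fixed neighborhood of the supports have $|z_k|\le C$ and spacings of order $1/n$. Choose disjoint compact intervals $I_1,I_2$ of positive length such that $f_1$ is bounded away from zero near them. A nonzero affine function has at most one zero. By compactness, for every $\theta\in\Theta_1$ and $t\in\mathbb R^2$, one of the two intervals, say $I$, satisfies
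$$|t\cdot(1,z)|\gtrsim|t|\quad\text{whenever }\mu+\sigma z\in I. \tag{A.1}$$

### A single node

The first lemma contains everything that we need about the prior at a node. Write $|N|=\sum_jN_j$ and $g=g_{l,\psi}$. As a log–Laplace transform, $g$ is convex in $(D,N)$.

**Lemma 1.** *The following hold uniformly in $\psi\in\Psi$ and $l\le M$. In* (c)–(e), *assume $l\ge M/2$.*

(a) *The posterior mean of $|\eta_v|^2$ given $\psi$ is at most $C\log^2(2+|N|)$. Adding one observation changes $g$ by at most $C\log(2+|N|)$. If $|N|\le Jn$, then $|\nabla_\psi g|\lesssim L^4$.*

(b) *For real counts with $|N|\le Jn$, we have $0\le\sup_x\ell(x;D,N)-g(D,N)\lesssim L^4$.*

(c) *For integer counts with $|N|,|N'|=o(L)$,*
$$\frac{g(D,N)+g(D',N')}2-g\Big(\frac{D+D'}2,\frac{N+N'}2\Big)\gtrsim L^{-2}|D-D'|^2 .$$

(d) *Suppose the node holds exactly two observations, both from stratum 1. The value of $g$ when they share a child exceeds its value when they do not by at least a constant times $L^{-2}$.*

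(e) *Fix $N$, and let the observations go left independently, with probability $(1+d_j)/2$ in stratum $j$. With $s=|N|/L^2$,*
$$Eg\ge-C\min(s^2,s^{1/2})-C\sum_jN_jd_j^2 .$$

*Proof.* We first treat the prior (1), and write $\Sigma_l=\{2/(cl^2)\}R_\kappa$. The eigenvalues of $R_\kappa$ are bounded away from zero and infinity.

(a) The posterior mode $\hat x$ solves $\Sigma_l^{-1}\hat x=\nabla\ell(\hat x)$. Let $x^*$ keep the coordinates of $\hat x$ that exceed $\log(2+|N|)$ in absolute value, and set the others to zero. On the kept coordinates, $\mathrm{sign}(\hat x_j)\,\partial_j\ell(\hat x)\le N_je^{-|\hat x_j|}\le1$. Hence $x^*\cdot R_\kappa^{-1}\hat x\lesssim|x^*|$. The left side is at least $C^{-1}|x^*|^2-C|x^*|\log(2+|N|)$, so $|\hat x|\lesssim\log(2+|N|)$.

If $H$ is the negative log posterior density, integration by parts and strong convexity give
$$J=E\{(\eta_v-\hat x)\cdot\nabla H(\eta_v)\}\gtrsim E|\eta_v-\hat x|^2 .$$
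This proves the moment bound. Adding an observation changes $g$ by the logarithm of the posterior mean of $2h(\pm\eta_{vj})$. By Jensen's inequality, this lies between $-E|\eta_{vj}|$ and $\log2$. Finally, $\nabla_\psi g$ is the posterior mean of the prior score, which is $O(1+l^2|\eta_v|^2)$.

(b) Restricting the supremum to $[-L,L]^J$ loses at most $|N|\log(1+e^{-L})=O(1)$. On a cube of side $1/n$ about the restricted maximizer, $\ell$ varies by $O(1)$. That cube has prior mass at least $e^{-CL^4}$.

(c) Along the segment joining the two count vectors, the second derivative of $g$ is the variance of $\ell(\eta_v;D',N')-\ell(\eta_v;D,N)$ under an intermediate posterior. Under the prior, $X=L\eta_v$ has covariance bounded above and below, and a bounded exponential moment. Each intermediate log likelihood is bounded by $o(1)|X|$. The posterior moments of $X$ up to order four therefore differ from the prior moments by $o(1)$. Also,
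$$L\{\ell(\eta_v;D',N')-\ell(\eta_v;D,N)\}=\tfrac12(D'-D)\cdot X+o(1)|X|^2 .$$
If $D\ne D'$, then $|D-D'|\ge1$, and the variance is at least a constant times $L^{-2}|D-D'|^2$. If $D=D'$, convexity suffices.

(d) The difference is $\log\{(1+4u)/(1-4u)\}$, where $u=\mathrm{Var}\,h(\eta_{v1})\gtrsim L^{-2}$ under the prior.

(e) Put $\mathbf N=\mathrm{diag}(N)$. The inequality $\log\cosh(x/2)\le x^2/8$ gives
$$g\ge\tfrac18D^\top(\Sigma_l^{-1}+\mathbf N/4)^{-1}D-\tfrac12\log\det(I+\Sigma_l\mathbf N/4).$$
Since $EDD^\top\succeq\mathrm{diag}\{N_j(1-d_j^2)\}$,
$$Eg\ge-\frac12\sum_\lambda\Big\{\log(1+\lambda)-\frac\lambda{1+\lambda}\Big\}-C\sum_jN_jd_j^2,$$
where $\lambda$ runs over the eigenvalues of $\Sigma_l\mathbf N/4$. Each satisfies $0\le\lambda\lesssim s$, and the term in braces is at most $\min(\lambda^2,\lambda^{1/2})$.

For the Polya tree, put $\alpha=cl^2$. The prior density of $\eta_v$ is proportional to $\cosh(x/2)^{-2\alpha}$. Under the posterior, $\eta_v$ is the log ratio of independent gamma variables with shapes in $[\alpha,\alpha+N]$. This gives the moment bound in (a). The other arguments for (a)–(d) are unchanged.

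For (e), $g$ is even and convex in $D$, and $|D|$ has a monotone likelihood ratio in $|d_1|$. We may thus take $d_1=0$. Let $D^{(i)}$ be the difference after $i$ observations, and let $r_i=D^{(i)}/(2\alpha+i)$. The urn representation gives $Eg=\frac12\sum_{i<N}E\log(1-r_i^2)$. Now
$$-\log(1-r_i^2)\le2r_i^2+16r_i^4\log(1+i),$$
and $D^{(i)}$ has second moment $i$ and fourth moment at most $3i^2$. Hence $-Eg\lesssim\sum_{i<N}i/(2\alpha+i)^2\lesssim\min(s^2,s^{1/2})$. ∎

### Concentration

We sometimes *Poissonize*, replacing the sample sizes by independent Poisson variables of mean $n$. An event that then holds w.o.p. also holds w.o.p. for fixed sizes, because all sizes equal $n$ with probability of order $n^{-J/2}$.

In the Poisson model, let $X_v$ be variables indexed by the nodes of one level. Suppose each depends only on the observations in a set that meets $O(1)$ of the other such sets. Suppose also that $|X_v|\lesssim L^2$ w.o.p., that $EX_v^2\le n^C$, and that $\sum_vP(X_v\ne0)\lesssim V$. Splitting into $O(1)$ independent families, truncating, and applying Bernstein's inequality gives
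$$\Big|\sum_v(X_v-EX_v)\Big|\lesssim L^4(1+V^{1/2})\quad\text{w.o.p.} \tag{A.2}$$

**Lemma 2.** *With probability tending to one, the following hold for all $\theta,\theta'\in\Theta_1$, where $\delta=|\theta-\theta'|$.*

(a) *If $\delta\le2n^{-3}$, at most $L$ observations lie in different cells under $\theta$ and $\theta'$.*

(b) *If $\delta\le3n^{-1/2}$, then $|G(\theta)-G(\theta')|\le L^C\{1+V(\delta)^{1/2}\}$.*

(c) *The total mass of $W$ is at most $\exp\{G(\theta)+C_1nL^{-2}\}$, for a constant $C_1$.*

*Proof.* (a) At each point of an $n^{-3}$–net, the number of observations within $Cn^{-3}$ of a boundary is a sum of independent indicators with mean $O(1/n)$. It is at most $L$ w.o.p.

Together with Lemma 1(a), this allows us to extend bounds from an $n^{-3}$–net in $(\theta,\psi)$ to all parameter values, at an additive cost of $L^C$. We call this the *net argument*.

(b) By Lemma 1(a), changing one observation changes $\Gamma_\psi(\theta)$ and $G_\psi(\theta)$ by $O(L^2)$. Bounded differences and the net argument give
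$$\sup_{\theta,\psi}|G_\psi(\theta)-EG_\psi(\theta)|\lesssim\sqrt n\,L^3\quad\text{w.o.p.} \tag{A.3}$$
The quantity $\Gamma_\psi(\theta)$ is a fixed function of the standardized observations $(y_{ji}-\mu)/\sigma$. By (A3), the law of each of these changes by $O(\delta)$ in total variation when $\theta$ is replaced by $\theta'$. Coupling them one at a time yields
$$|E\Gamma_\psi(\theta)-E\Gamma_\psi(\theta')|\lesssim n\delta L^2. \tag{A.4}$$
Conditioning on the sample sizes gives the same bound in the Poisson model. The parametric part of $G_\psi$ changes by $O(n\delta)$. This proves the claim when $\delta\ge1/n$.

For $\delta\le1/n$, apply (A.2) at each level to $X_v=g_v(\theta)-g_v(\theta')$. This variable vanishes unless one of the three boundaries of $v$ crosses an observation, which has probability $O(n\delta)$. At most $L$ observations are crossed, w.o.p., so $|X_v|\lesssim L^2$. Summing over levels and using (A.4),
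$$|\Gamma_\psi(\theta)-\Gamma_\psi(\theta')|\le L^C(1+n\sqrt\delta)\quad\text{w.o.p.} \tag{A.5}$$
The net argument makes this uniform, and a bound uniform in $\psi$ passes to $G$.

(c) Let $l_0=\lceil M/2\rceil$. Let $\hat p_{jk}$ be the proportion of stratum $j$ in the $k$th of the $2^{l_0}$ children of the level–$l_0$ nodes. Maximizing the multinomial likelihood and using Lemma 1(b),
$$\sum_{v:\ \text{level}\le l_0}g_v(\theta)=n\sum_{j,k}\hat p_{jk}\log(2^{l_0}\hat p_{jk})+O(\sqrt n\,L^4). \tag{A.6}$$
The density $q_j$ of $F_\theta(y_{j1})$ is bounded and Lipschitz, uniformly on $\Theta_1$. By Jensen's inequality and the modulus of continuity of $x\log x$, the mean of (A.6) is at least $n\sum_j\int q_j\log q_j-C\sqrt nL^4$.

At a level $l>l_0$, apply Lemma 1(e) conditionally on $N_v$. The Lipschitz property bounds the mean of $\sum_v\sum_jN_{vj}d_{vj}^2$ by $Cn2^{-l}$. By (A1), $E|N_v|^2\lesssim(n2^{-l})^2$. Put $s_l=n2^{-l}L^{-2}$. The expected contribution of these levels is then at least
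$$-C\sqrt n-CnL^{-2}\sum_l\min(s_l,s_l^{-1/2})\ge-CnL^{-2},$$
because the $s_l$ form a geometric sequence. Put $\mathcal H=\sum_j\int f_j\log f_j$. Adding the parametric part and using (A.3), we get $\inf_{\Theta_1}G\ge n\mathcal H-CnL^{-2}$ w.o.p.

On the other hand, the total mass of $W$ divided by $\prod_{j,i} f_j(y_{ji})$ has mean at most one. Since $\sum_{j,i}\log f_j(y_{ji})=n\mathcal H+O_P(\sqrt n)$, Markov's inequality completes the proof. ∎

### Overlap of the conditional posteriors

Let
$$\mathcal A(\theta,\theta')=\int\{p(\eta\mid\theta,\text{data})\,p(\eta\mid\theta',\text{data})\}^{1/2}\,d\eta .$$

**Lemma 3.** *There is a constant $c_1>0$ such that, for each fixed integer $q\ge1$, the following hold with probability tending to one. Here $\theta$ ranges over $\Theta_1$ and $\delta=|\theta-\theta'|$.*

(a) *For all $\theta'\in\Theta_1$ with $V(\delta)\ge L^9$,*
$$-\log\mathcal A(\theta,\theta')\ge c_1nL^{-2}\sum_{l=M-q+1}^M\min(1,2^l\delta).$$

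(b) *For all $\theta'\in\mathbb R\times(0,\infty)$ with $\delta\ge L^{-1/2}$, we have $-\log\mathcal A(\theta,\theta')\ge c_1n/L$.*

*Proof.* Let $\gamma_v(\psi)\ge0$ be the left side of the inequality in Lemma 1(c), evaluated at the counts under $\theta$ and $\theta'$. Independence of the nodes given $\psi$, followed by the Cauchy–Schwarz inequality, gives
$$\mathcal A=\frac{\int \exp\big[\{\Gamma_\psi(\theta)+\Gamma_\psi(\theta')\}/2-\sum_v\gamma_v(\psi)\big]\,d\Pi}{\big\{\int e^{\Gamma_\psi(\theta)}d\Pi\int e^{\Gamma_\psi(\theta')}d\Pi\big\}^{1/2}}\le\sup_\psi\exp\Big\{-\sum_v\gamma_v(\psi)\Big\}.$$

(a) W.o.p., every interval of length $O(2^q/n)$ holds at most $L/\sqrt{\log L}$ observations. Lemma 1(c) thus applies at the last $q$ levels, and it suffices to bound
$$S_l=\sum_{v\text{ of level }l}\{D_{v1}(\theta)-D_{v1}(\theta')\}^2$$
from below. Poissonize. The difference in braces is $\sum_i\phi_v(y_{1i})$ for an integer–valued function $\phi_v$, so its second moment is at least $n\int\phi_v^2f_1$.

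Apply (A.1) with $t=\theta'-\theta$. For at least a constant times $2^l$ nodes contained in $I$, the middle boundary moves by at least a constant times $\delta$. For each of them, $\phi_v$ is nonzero on the part of $v(\theta)$ swept by that boundary. Hence $\int\phi_v^2f_1\gtrsim\min(\delta,2^{-l})$, and
$$ES_l\gtrsim n\min(1,2^l\delta)\gtrsim2^{-q}V(\delta),$$
with constants independent of $q$. By (A.2), $|S_l-ES_l|\lesssim L^4V(\delta)^{1/2}=o\{V(\delta)\}$ w.o.p. Passing from a net to all pairs changes $S_l$ by $O(L^2)$, which is also negligible.

(b) Choose a level–$l_0$ boundary in the interval given by (A.1). The true distribution function of stratum 1 differs by at least a constant times $\min(1,\delta)$ between the two positions of that boundary. The empirical distribution function has uniform error $O_P(n^{-1/2})$. So the vectors $(\hat p_{1k})_k$ under $\theta$ and $\theta'$ are at total variation distance at least a constant times $L^{-1/2}$.

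Apply (A.6) to both sets of counts and to their average. Up to $O(\sqrt nL^4)$, the sum of $\gamma_v$ over levels $l\le l_0$ is $n$ times the sum of the Jensen–Shannon divergences of the $J$ pairs of histograms. By Pinsker's inequality, it is at least a constant times $n/L$. ∎

## Appendix B: A barrier around a typical point

**Proposition 2.** *There is a constant $a_0$ with the following property. Let $L^{a_0}\le V\le n$ and $\theta_0\in\Theta_0$. With probability tending to one, uniformly in $V$ and $\theta_0$, there is a solid ellipse $\mathcal O$ centered at the origin such that*
$$\{|t|\le VL^{-a_0}n^{-2}\}\subset\mathcal O\subset\{|t|\le Vn^{-2}/4\}$$
*and*
$$G(\theta_0+t)\le G(\theta_0)-V^{1/2}L^{-a_0}\quad\text{for almost every }t\in2\mathcal O\setminus\mathcal O .$$

*Proof.* It suffices to argue along arbitrary sequences of $V$ and $\theta_0$. Put
$$\epsilon=L^{-B},\qquad m=\epsilon^2V,\qquad r=m/n^2,\qquad a_0=4B.$$
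The constant $B\ge11$ is chosen in Step 4, and no exponent $C$ below depends on it. Note that $nr\le\epsilon^2$ and $m\ge\epsilon^{-2}$.

**Step 1: Conditioning.** Around each boundary of $\theta_0$ place a window of half–length $r$. These windows are disjoint. Replace each $f_j$ on every window by its average there. This changes $f_j$ by $O(nr^2)$ in total variation, and the law of the sample by $O(n^2r^2)=o(1)$. We may therefore work with the modified densities.

The proof of (A.5) uses only that the densities are bounded with bounded support, together with the total variation estimate behind (A.4). Since $nr^2\le r$, it still gives
$$|\Gamma_\psi(\theta_0+rt)-\Gamma_\psi(\theta_0)|\le\sqrt m\,L^C\quad\text{w.o.p.} \tag{B.1}$$
for each $\psi$ and each $|t|\le1$.

Call an observation *active* if it lies in a window. Let $\mathcal F$ record the values of the inactive observations and the windows of the active ones. Index the active observations by $i$. Let $rU_i$ be the offset of the $i$th from its boundary $\mu_0+\sigma_0z_k$, and put $w_i=(1,z_k)$. Given $\mathcal F$, the $U_i$ are independent and uniform on $[-1,1]$, and $|w_i|\le C$.

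For $t$ in a sufficiently small fixed square about zero, only active observations change cell at $\theta_0+rt$. The $i$th lies to the left of its boundary exactly when $U_i\le w_i\cdot t$.

Let $n_v$ be the number of active observations at the three boundaries of node $v$. With probability tending to one, the following $\mathcal F$–measurable statements hold.

(i) There are $O(m)$ active observations, and $\max_vn_v\le L$.

(ii) At most $m\epsilon^2L$ active observations lie at boundaries of nodes with $n_v\ge2$.

(iii) Each of $I_1,I_2$ contains at least a constant times $m$ *marked* nodes. A level–$M$ node is marked if the node and its end windows together hold exactly two observations, both from stratum 1, one inactive and one in the middle window.

Statement (i) follows from binomial tail bounds. Statement (ii) follows from Markov's inequality, since $\sum_vEn_v(n_v-1)\lesssim n(nr)^2\le m\epsilon^2$. For (iii), Poissonize. Each level–$M$ node in these intervals is marked with probability at least a constant times $nr$, alternate nodes are independent, and Bernstein's inequality applies.

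**Step 2: Linearization for fixed $\psi$.** Put
$$P_\psi(t)=E\{\Gamma_\psi(\theta_0+rt)\mid\mathcal F\}.$$
The term of node $v$ is multilinear in $n_v$ of the probabilities $(1+w_i\cdot t)/2$. By (i), $P_\psi$ is a polynomial of degree at most $L$.

The increment in (B.1) is always at most $n^2$ in absolute value. Conditional expectation, Fubini's theorem and Markov's inequality therefore show that $P_\psi-P_\psi(0)$ has root mean square at most $\sqrt mL^C$ on the square, w.o.p. A net makes this uniform in $\psi$. On a fixed square, expansion in Legendre polynomials bounds the gradient of a polynomial of degree $d$ by $Cd^4$ times its root mean square. Consequently,
$$\sup_\psi\sup_{|t|\le\epsilon}|P_\psi(t)-P_\psi(0)|\le\epsilon\sqrt m\,L^C. \tag{B.2}$$

Define the centered indicators
$$\zeta_i(t)=1\{U_i\le w_i\cdot t\}-(1+w_i\cdot t)/2 .$$
Let $\xi_i(\psi)$ be the change in $\sum_{v:n_v=1}g_v$ when observation $i$ passes from the right to the left of its boundary. It is $\mathcal F$–measurable. A boundary belongs to at most two nodes of each level, so $|\xi_i(\psi)|\lesssim L^2$. We have the exact decomposition
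$$\Gamma_\psi(\theta_0+rt)=P_\psi(t)+\xi(\psi)\cdot\zeta(t)+R_\psi(t),$$
where $R_\psi(t)$ is the conditionally centered sum over nodes with $n_v\ge2$.

By (ii), $R_\psi(t)$ depends on at most $m\epsilon^2L$ of the $U_i$, with differences $O(L^2)$. The net argument applies conditionally on $\mathcal F$, since w.o.p. a move of $t$ by $n^{-3}$ changes at most $L$ indicators. Bounded differences thus gives $\sup_{\psi,t}|R_\psi(t)|\le\epsilon\sqrt mL^C$.

The parametric part of $G$ changes by $O(nr)=o(1)$. Combining these facts with (B.2), we obtain, uniformly in $|t|\le\epsilon$,
$$G(\theta_0+rt)-G(\theta_0)=\Phi\{\zeta(t)\}-\Phi\{\zeta(0)\}+O(\epsilon\sqrt m\,L^C), \tag{B.3}$$
where
$$\Phi(x)=\log\int\exp\{P_\psi(0)+\xi(\psi)\cdot x\}\,\Pi(d\psi).$$

**Step 3: Linearization of the mixture over $\psi$.** Continue to condition on $\mathcal F$. The $\zeta_i(0)$ are independent and equal $\pm1/2$ with equal probabilities. Hoeffding's and Bernstein's inequalities, with nets, give the following bounds w.o.p., uniformly in $\psi,\psi'$ and $|t|,|t'|\le\epsilon$:
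$$|\xi(\psi)\cdot\zeta(0)|+\Big|\sum_i\xi_i(\psi)\xi_i(\psi')\zeta_i(0)w_i\Big|\le\sqrt m\,L^C, \tag{B.4}$$
$$\Big|\sum_i\xi_i(\psi)\,|w_i\cdot t|\,\zeta_i(0)\Big|\le\epsilon\sqrt m\,L^C, \tag{B.5}$$
$$|\xi(\psi)\cdot\{\zeta(t)-\zeta(t')\}|\le\epsilon^{3/5}\sqrt m\,L^C\quad\text{if }|t-t'|\le\epsilon^{6/5}. \tag{B.6}$$
The left sides are polynomially bounded, so the bounds also hold for the expectations of their suprema.

The function $\Phi$ is convex, and its gradient at any point is an average of the vectors $\xi(\psi)$. Put $\bar\xi=\nabla\Phi\{\zeta(0)\}$ and
$$\Delta(t)=\Phi\{\zeta(t)\}-\Phi\{\zeta(0)\}-\bar\xi\cdot\{\zeta(t)-\zeta(0)\}\ge0 .$$
Each $\zeta_i(t)$ is centered and bounded in absolute value by $(1+C\epsilon)/2$. Among such variables, the mean of a convex function is maximized by the symmetric law on the two endpoints. Applying this one coordinate at a time, and then using (B.4),
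$$E\Phi\{\zeta(t)\}\le E\Phi\{(1+C\epsilon)\zeta(0)\}\le E\Phi\{\zeta(0)\}+\epsilon\sqrt m\,L^C .$$
A direct calculation gives
$$E\{\zeta_i(t)\mid\zeta(0)\}=(1-|w_i\cdot t|)\,\zeta_i(0).$$
With (B.5), these two facts imply $E\Delta(t)\le\epsilon\sqrt mL^C$.

Cover the disc $|t|\le\epsilon$ by a net of mesh $\epsilon^{6/5}$, which has $O(\epsilon^{-2/5})$ points. Since $\Delta\ge0$, we can apply Markov's inequality to its sum over the net, and then use (B.6) between net points. This gives $\sup\Delta\le\epsilon^{3/5}\sqrt mL^C$ with probability tending to one. By (B.3) and (B.5),
$$\sup_{|t|\le\epsilon}|G(\theta_0+rt)-G(\theta_0)-Y(t)|\le\epsilon^{3/5}\sqrt m\,L^C \tag{B.7}$$
with probability tending to one, where $Y(t)=\bar\xi\cdot[\zeta(t)-E\{\zeta(t)\mid\zeta(0)\}]$.

Put $s_i=\mathrm{sign}(U_i)=-2\zeta_i(0)$. Outside finitely many lines,
$$Y(t)=\sum_is_i\bar\xi_i\big[1\{|U_i|\le s_iw_i\cdot t\}-(s_iw_i\cdot t)_+\big]. \tag{B.8}$$
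We use (B.8) as the definition of $Y$ from now on. Given $\mathcal F$ and the signs, $\bar\xi$ is fixed and the $|U_i|$ are independent and uniform on $[0,1]$.

**Step 4: A Gaussian limit.** Put $\|t\|=\sum_i\bar\xi_i^2|w_i\cdot t|$. The middle boundary of a level–$M$ node belongs to no other node. For the active observation of a marked node, Lemma 1(d) therefore shows that $|\xi_i(\psi)|\gtrsim L^{-2}$, with a sign that does not depend on $\psi$. Hence $|\bar\xi_i|\gtrsim L^{-2}$ for these observations. By (i), (iii) and (A.1),
$$mL^{-4}|t|\lesssim\|t\|\lesssim mL^4|t| .$$
Set $b^2=m\epsilon L^{-5}$. Every norm on the plane is within a factor two of a Euclidean norm, so there is a matrix $A$ such that $b^2|x|\le\|Ax\|\le2b^2|x|$. It follows that
$$\epsilon L^{-9}|x|\lesssim|Ax|\lesssim\epsilon L^{-1}|x| . \tag{B.9}$$
The error in (B.7) is at most $b\,\epsilon^{1/10}L^C$. We now fix $B$ so that this is $o(b)$.

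Put $a_i=s_iA^\top w_i$, and define a measure on the unit circle by
$$\lambda_n=b^{-2}\sum_i\bar\xi_i^2\,|a_i|\,\delta_{a_i/|a_i|} .$$
Then $|x|\le\int|e\cdot x|\,\lambda_n(de)\le2|x|$, so its mass is at most four. By (B.4), $|\int e\,\lambda_n(de)|\le L^C/\sqrt m$, which tends to zero after increasing $B$ if necessary. Also, $\max_i|a_i|\to0$ and $\max_i|\bar\xi_i|/b\to0$.

Consider any sequence of values of the conditioning variables that satisfies these bounds. Every subsequence has a further subsequence along which $\lambda_n$ converges weakly to a measure $\lambda$ with
$$\varphi(x):=\int(e\cdot x)_+\,\lambda(de)\ge|x|/2 .$$
Along it, the covariance of $Y(Ax)/b$ and $Y(Ax')/b$ converges to
$$\int\min\{(e\cdot x)_+,(e\cdot x')_+\}\,\lambda(de). \tag{B.10}$$

We use the following case of the bracketing central limit theorem (van der Vaart and Wellner 1996, Theorem 2.11.9). Let $X_{ni}$ be independent processes on the unit disc, bounded by constants that tend to zero. Suppose that, for every set $S$ of diameter $d$,
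$$\sum_iE\sup_{x,x'\in S}|X_{ni}(x)-X_{ni}(x')|^2\le Cd,$$
and that the covariance function of $\sum_iX_{ni}$ converges. Then $\sum_i(X_{ni}-EX_{ni})$ converges weakly in the uniform norm to a continuous centered Gaussian process.

For $X_{ni}(x)=b^{-1}s_i\bar\xi_i1\{|U_i|\le a_i\cdot x\}$, the displayed sum is at most $d$ times the mass of $\lambda_n$. Thus $Y(A\,\cdot)/b$ converges to a continuous Gaussian field $Z$ with covariance (B.10).

**Step 5: The limit has a barrier.** As in Chentsov (1957), represent $Z(x)$ as the white noise measure of $\{(e,u):0<u\le e\cdot x\}$, where the noise has intensity $\lambda(de)\,du$. For $k\ge1$, let
$$\mathcal E_k=\Big\{\max_{2^{-k}\le|x|\le2^{1-k}}Z(x)<0\Big\}.$$
Shifting the noise by the constant $-p$ on $\{u\le1\}$ gives an equivalent law, and replaces $Z$ by $Z-p\varphi$. Taking $p$ large shows that $P(\mathcal E_1)>0$.

By scaling, all the $\mathcal E_k$ have the same probability. So with positive probability they occur infinitely often. This is a tail event for the independent noises on the sets $\{2^{-k}<u\le2^{1-k}\}$, and its probability is therefore one.

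It follows that, as $k_0\to\infty$, the probability that
$$\min_{k\le k_0}\ \sup_{2^{-k}\le|x|\le2^{1-k}}Z(x)<-1/k_0$$
tends to one. This condition defines an open set in the uniform norm. Apply the portmanteau theorem along the subsequences of Step 4, let $k_0\to\infty$, and recall that the error in (B.7) is $o(b)$. With probability tending to one, there is then a $\varrho\in[1/L,1/2]$ such that
$$G(\theta_0+rAx)\le G(\theta_0)-b/L\quad\text{for almost every $x$ with }\varrho\le|x|\le2\varrho .$$
Take $\mathcal O=rA\{|x|\le\varrho\}$. The two inclusions follow from (B.9), and $b/L=V^{1/2}\epsilon^{3/2}L^{-7/2}\ge V^{1/2}L^{-4B}$. ∎

## Appendix C: Proofs of Theorems 1 and 2

Put $V=V(\delta_n)$. Fix $q$ with $c_1q>C_1+1$, and work on the events of Lemmas 2 and 3. Partition $\Theta_0$ into $O(n^6)$ sets $Q$ of diameter at most $n^{-3}$, and fix a point $\theta_Q$ in each.

By (A4) and Lemma 2(b), the initial law restricted to $\{\theta^{(0)}\in Q\}$ is bounded above by the measure
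$$\exp\{L^C-G(\theta_Q)\}\,W. \tag{C.1}$$

### Proof of Theorem 1

For a separated kernel and disjoint sets $S,S'$ of values of $\theta$, let $\mathrm{Flow}(S,S')$ be the $W$–mass that moves from $S$ to $S'$ in one step. By invariance, $\mathrm{Flow}(S,S')\le W(S')$.

Such a move leaves $\eta$ unchanged. The $\eta$–marginal of the moving mass is therefore bounded both by $W(S,d\eta)$ and by $W(S',d\eta)$. The conditional law of $\eta$ is constant on each region of Section 3.2. Bound the minimum of the two densities by their geometric mean, split $S$ and $S'$ into regions, and apply the Cauchy–Schwarz inequality. This gives
$$\mathrm{Flow}(S,S')\le(JnK)^2\{W(S)W(S')\}^{1/2}\sup_{\theta\in S,\ \theta'\in S'}\mathcal A(\theta,\theta'). \tag{C.2}$$
Neither bound depends on the kernel.

Call $Q$ *good* if the conclusion of Proposition 2 holds at $\theta_Q$. The expected $\nu_n$–mass of the other sets tends to zero. Fix a good $Q$, and let $S=\theta_Q+\mathcal O$. This set contains $Q$ and has diameter less than $\delta_n$. We split the flow out of $S$ into three parts.

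*Moves into the ring $\theta_Q+(2\mathcal O\setminus\mathcal O)$.* By Proposition 2, the ring has $W$–mass at most $\exp\{G(\theta_Q)-V^{1/2}L^{-a_0}\}$. This bounds the flow into it.

*Jumps over the ring to points within $n^{-1/2}$ of $S$.* Points outside $\theta_Q+2\mathcal O$ are at distance at least $d_0=VL^{-a_0}n^{-2}$ from $S$. Cover those under consideration by $O(L)$ sets $S'$, on each of which the distance from $S$ lies in $[d,2d]$ for some $d\in[d_0,n^{-1/2}]$. Every point of $S\cup S'$ is within $\min(3L^{a_0}d,3n^{-1/2})$ of $\theta_Q$. By (C.2) and Lemmas 2(b) and 3(a),
$$\log\mathrm{Flow}(S,S')\le G(\theta_Q)+L^{C+a_0}V(d)^{1/2}-C^{-1}L^{-2}V(d).$$
Here $V(d)\ge VL^{-a_0}$ and $V\ge L^{3a}$. If $a$ is large enough, the right side is at most $G(\theta_Q)-V^{1/2}$.

*Longer jumps.* Let $S'$ be the set of points farther than $n^{-1/2}$ from $S$. The two parts of Lemma 3 together give $\mathcal A\le\exp(-c_1qnL^{-2})$ on $S\times S'$. By (C.2), Lemma 2(c) and the choice of $q$,
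$$\log\mathrm{Flow}(S,S')\le G(\theta_Q)-nL^{-2}.$$

The total flow out of $S$ is thus at most $2\exp\{G(\theta_Q)-V^{1/2}L^{-a_0}\}$.

Under a fixed schedule, the bound (C.1) persists at all times, because every kernel preserves $W$. Hence the probability of starting in $Q$ and leaving $S$ by time $T_n$ is at most
$$2T_n\exp\{L^C-V^{1/2}L^{-a_0}\}.$$
For an adaptive sampler, the probability of this event and of selecting a given schedule up to time $T_n$ is at most the probability of the event under that fixed schedule. Indeed, the selection rule only inserts factors in $[0,1]$ into the integral over paths. Summing over the schedules and over the good sets $Q$,
$$\Pr\{\tau(\delta_n)\le T_n\}\le\sum_{Q\text{ not good}}\nu_n(Q)+Cn^6T_n^2\exp\{L^C-V^{1/2}L^{-a_0}\}.$$
The right side does not depend on the sampler. Since $V\ge L^{3a}$, it tends to zero in probability when $a$ is large enough. ∎

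### Proof of Theorem 2

Under the exact Gibbs sampler, successive values of $\theta$ form a reversible Markov chain. Its Dirichlet form with respect to $W$ is
$$\mathcal D(\phi)=\int\mathrm{Var}\{\phi(\theta)\mid\eta,\text{data}\}\,dW .$$
The Dirichlet form of any reversible kernel is at most twice the variance. Applying this for each $\eta$ shows that $2\mathcal D$ dominates the Dirichlet form of the chain in which the exact draw of $\theta$ is replaced by a Metropolis step. Take the increment of that step to be uniform on the disc of radius $n^{-3}$.

Between points of $\Theta_1$, such a step changes the cell of at most $L$ observations, by Lemma 2(a). Each of them affects at most $2M$ nodes. Since $|\log2h(x)|\le|x|$, Lemma 1(a) shows that the absolute log acceptance ratio has mean $O(L^3)$ under the conditional posterior of $\eta$. By Jensen's inequality, the mean acceptance probability is at least $e^{-CL^3}$.

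Let $\mathcal B$ be the disc of radius $2\delta_n$ about $\theta_Q$, and let $\phi$ vanish outside $\mathcal B$. For $n^{-3}/2\le|u|\le n^{-3}$, telescoping along multiples of $u$ gives
$$\int\phi^2\,d\theta\le Cn^6\int\{\phi(\theta+u)-\phi(\theta)\}^2\,d\theta .$$
By Lemma 2(b), $G$ varies by at most $V^{1/2}L^C$ on the concentric disc of radius $3\delta_n$. Consequently,
$$\mathcal D(\phi)\ge\omega\int\phi^2\,dW,\qquad\omega=\exp(-V^{1/2}L^C).$$

Let $P_{\mathcal B}$ be the kernel of the chain killed on leaving $\mathcal B$. It is self–adjoint, and its spectrum lies in $[-1,1-\omega]$. Started from $W$ restricted to $\mathcal B$ and normalized, the chain therefore has mean exit time
$$\lim_{x\uparrow1}\big\langle1,(I-xP_{\mathcal B})^{-1}1\big\rangle\le1/\omega .$$
By (C.1), the initial law restricted to $Q$ has density at most $\exp(V^{1/2}L^C)$ with respect to that starting law. A chain that starts in $Q$ and leaves $\mathcal B$ has moved by more than $\delta_n$. Summing over $Q$, the mean of $\tau(\delta_n)$ given the data is at most $\exp(V^{1/2}L^C)$. Markov's inequality proves the theorem for every $a>C$. ∎
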